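# Model Combination with Few Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the combination of $M$ models in Gaussian fixed design regression when the estimator must return one of $N$ vectors chosen before the responses are seen. Model selection has $M$ possible outputs and a regret of order $1/\sqrt n$. The two-stage greedy model averaging estimator of Dai and Zhang has at most $M(M+1)/2$ outputs and an optimal regret. We determine how far its number of outputs can be reduced, and at what cost. Assume that $\delta\le 1/20$, $N\ge CM\ln^2M$, and $n\ge\min\{M,(1+M^2/N)\ln(eM)\}$. Then the minimax regret at confidence $1-\delta$ is, up to absolute constants,
$$\frac{\sigma^2}{n}\left[\ln M+\Big(1+\frac{M^2}{N}\Big)\ln\frac1\delta\right].$$
For the same $N$ and $\delta\le\min\{1/20,1/M\}$, we obtain matching bounds for every $n$. We also show that for fixed $M$ and fixed ratios of the distances between the models, $2M-1$ outputs always suffice for a $1/n$ rate, while $2M-2$ may not.

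## 1 Introduction

We are given models $\mathcal F=\{f_1,\dots,f_M\}\subset\mathbb R^n$ with $M\ge2$, and we observe
$$y=g+\xi,\qquad \xi\sim N(0,\sigma^2I_{n\times n}).$$
The mean $g$ is arbitrary, so every model may be wrong. Let $f_{k_*}$ be a model closest to $g$ in the Euclidean norm. The regret of an estimator $\hat f$ is
$$R(\hat f)=\frac1n\|\hat f-g\|^2-\frac1n\|f_{k_*}-g\|^2 .$$

An estimator that always returns a member of $\mathcal F$ has a worst case regret of order at least $1/\sqrt n$, even for bounded models [13]; see [9, 11] for random design. Without this restriction the optimal order is $\sigma^2\ln M/n$ [14]. The STAR algorithm [3] attains the optimal rate with large probability, and so does $Q$-aggregation, whose bound in our setting is $4\sigma^2\ln(M/\delta)/n$ [7]. Both have a continuum of possible outputs.

The greedy model averaging (GMA) algorithm of Dai and Zhang [8] shows that a continuum is unnecessary. Its second stage returns a midpoint $(f_i+f_j)/2$, and its regret is $O(\sigma^2\ln(M/\delta)/n)$ with probability $1-\delta$, at every scale of the models. Midpoints also appear in later procedures [10, 12]. Thus selection from a fixed list is optimal once the list is enlarged from $M$ to $M(M+1)/2$ vectors. Equivalently, the optimal rate costs about twice as many bits as naming a model. This paper asks how much of that enlargement is needed.

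Call an estimator *$N$-valued* if it takes values in a *codebook* of at most $N$ vectors in $\mathbb R^n$. The codebook may depend on $\mathcal F$, $\sigma$ and $\delta$, but not on $y$. It need not lie in the convex hull of $\mathcal F$. Let $R^*(N)$ be the infimum of the numbers $r$ such that every family of $M$ models in $\mathbb R^n$ admits an $N$-valued estimator with
$$\sup_{g}P\big(R(\hat f)>r\big)\le\delta .$$

To our knowledge, the available lower bounds in this setting either require the codebook to be $\mathcal F$ itself [13], or allow all estimators and so do not depend on $N$ [5, 14]. Estimation under a bit constraint is studied in [16], for the risk over a Euclidean ball. Our problem differs because $g$ is unrestricted and cannot be approximated by any finite codebook. The closest geometric work concerns the number of points needed to block all edges of a planar Delaunay triangulation [1, 2]. That problem has no noise, and hence no margin requirement.

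We prove a lower bound on $R^*(N)$ and give an estimator that matches it. Under the conditions in the abstract, reducing the codebook of GMA by a factor $s$ multiplies the confidence term $\ln(1/\delta)$ by order $s$, and leaves the complexity term $\ln M$ unchanged.

## 2 Shifted Model Selection

Our upper bounds use Algorithm 1. Each model $f_j$ carries a finite nonempty set $V_j$ of vectors of norm at most one, with $V_j=-V_j$. The algorithm selects a model and shifts it along one of these vectors, so it has at most $\sum_j|V_j|$ outputs.

> **input:** observation $y$ and models $f_1,\dots,f_M$
> **output:** shifted model $\hat f$
> **parameters:** sets $V_1,\dots,V_M$ and step size $\epsilon>0$
>
> for $j=1,\dots,M$, let $G_j=\max_{v\in V_j}v^\top(y-f_j)$ and $Q(j)=\|f_j-y\|^2-\epsilon G_j$
> let $\hat k=\operatorname{argmin}_jQ(j)$, and let $\hat v\in V_{\hat k}$ attain $G_{\hat k}$
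> let $\hat f=f_{\hat k}+\epsilon\hat v$

**Algorithm 1:** Shifted Model Selection

The shift improves the fit by about $2\epsilon G_j$, but $Q$ credits only half of this gain. The other half pays for selection errors. This device is adapted from the extra penalty in GMA and $Q$-aggregation [7, 8].

Throughout, $0<\delta\le1/20$, and $c,C,C_0$ are positive absolute constants. Define
$$m=\frac NM,\qquad \Gamma=\min\left\{\frac{M^2}{N},\ \frac{n}{\ln(em)}\right\}.$$
The first theorem limits what any codebook can achieve.

**Theorem 1** *For all $n\ge1$ and $N\ge M\ge2$,*
$$R^*(N)\ge\frac{c\sigma^2}{n}\left[\min\{\ln M,n\}+(1+\Gamma)\ln\frac1\delta\right].$$
*The bound also holds if the codebook is drawn at random, independently of $y$.*

Algorithm 1 matches this bound when the sets $V_j$ are well chosen. We need every two models to share a direction that distinguishes them, while each model carries few directions. For an arbitrary family of models, this is achieved by Proposition 4 in the appendix.

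**Theorem 2** *If $N\ge C_0M\ln^2M$, then for every $\mathcal F$ there are parameters for which Algorithm 1 is $N$-valued and, for every $g$, with probability at least $1-\delta$,*
$$R(\hat f)\le\frac{C\sigma^2}{n}\min\left\{\ln M+\Big(1+\frac{M^2}{N}\Big)\ln\frac1\delta,\ \ (1+\Gamma)\ln\frac M\delta\right\}.$$

Write $\asymp$ for equality up to absolute constants. For $N\ge C_0M\ln^2M$, the two theorems give
$$R^*(N)\asymp\frac{\sigma^2}{n}\left[\ln M+\Big(1+\frac{M^2}{N}\Big)\ln\frac1\delta\right]\quad\text{if } n\ge\min\Big\{M,\Big(1+\frac{M^2}N\Big)\ln(eM)\Big\}.\tag{1}$$
Indeed, this condition on $n$ implies $n\ge\ln M$ and $1+\Gamma\asymp1+M^2/N$. For the same $N$ and every $n$, they give
$$R^*(N)\asymp\frac{\sigma^2}{n}(1+\Gamma)\ln\frac1\delta\quad\text{if }\delta\le1/M.\tag{2}$$

If we ask only for the rate $1/n$, a much smaller codebook is enough. The next theorem locates the threshold. Here $e_j$ is the $j$-th coordinate vector.

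**Theorem 3**

*(a) Let $n\ge M$ and $f_j=ae_j$, where $a\ge57\sigma\sqrt{M\ln(1/\delta)}$. For every $(2M-2)$-valued estimator there is a $g$ with $\|g\|\le2a\sqrt M$ such that, with probability greater than $\delta$,*
$$R(\hat f)>\frac{c\,a\sigma\sqrt{\ln(1/\delta)}}{Mn}.$$
*In particular, $R^*(2M-2)=\infty$ when $n\ge M$.*

*(b) Every $\mathcal F$ admits a $(2M-1)$-valued estimator such that, for every $g$, $R(\hat f)\le C(\mathcal F)\sigma^2\ln(M/\delta)/n$ with probability at least $1-\delta$. The constant $C(\mathcal F)$ depends only on the ratios of the distances between the models.*

*(c) For every $n$, we have $R^*(2M)\le4M^4\sigma^2\ln((M+2)/\delta)/n$.*

Taking $a=\sqrt{n/M}$ in (a) keeps $\|f_j\|^2/n$ and $\|g\|^2/n$ bounded, and gives a regret of order at least $1/\sqrt n$ as $n\to\infty$. The upper bounds in Theorems 2 and 3 use only tail bounds for linear forms of $\xi$, so they also hold for sub-Gaussian noise.

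## 3 Illustration of Theorem 1 and Theorem 2

Orthogonal models $f_j=ae_j$ show where the ratio $M^2/N$ comes from. Split the indices into blocks of size $s\le\sqrt M$, assuming that $s$ divides $M$. For two blocks $A$ and $B$, give the directions $\pm(1_A-1_B)/\sqrt{2s}$ to every model in $A\cup B$. Within a block, give $\pm(e_i-e_j)/\sqrt2$ to models $i$ and $j$.

This produces $O(M^2/s)$ outputs. Every difference $f_i-f_j$ has correlation at least $1/\sqrt s$ with a direction shared by the two models. To compensate for confusing them, the step must have order $\sigma\sqrt s$, apart from logarithmic factors. Such a step costs $\sigma^2s/n$ in regret. Theorem 1 shows that no other placement of the outputs avoids this cost. Theorem 2 shows that no other family of models is harder.

Table 1 lists some consequences of (1) and Theorem 3. At $\delta=1/M$, the codebook of GMA is optimal in size up to a constant factor: any codebook of size $o(M^2)$ loses the optimal regret. At fixed $\delta$, it can be reduced by a factor of order $\ln M$, and by no more.

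**Table 1:** Order of $nR^*(N)/\sigma^2$ for $n\ge M$ and large $M$

| Number of outputs $N$ | $\delta=1/20$ | $\delta=1/M$ |
|---|---|---|
| at most $2M-2$ | $\infty$ | $\infty$ |
| $M^{1+\alpha}$, with $0<\alpha<1$ fixed | $M^{1-\alpha}$ | $M^{1-\alpha}\ln M$ |
| $M^2/\ln M$ | $\ln M$ | $\ln^2M$ |
| $M(M+1)/2$ or more | $\ln M$ | $\ln M$ |

## 4 Illustration of Theorem 3

Consider the two models $\pm a$ on the real line, with $a$ much larger than $\sigma$. If $|g|$ is of order $\sigma$, model selection picks the wrong sign with constant probability and then loses $4a|g|$. This loss is unbounded in $a$.

Now allow the four outputs $\pm a\pm\epsilon$. Moving the selected model towards the origin gains about $2a\epsilon$. If $\epsilon$ is a suitable multiple of $\sigma\sqrt{\ln(1/\delta)}$, this covers every selection error that has probability above $\delta$. When $g$ is close to a model, the shift costs only $O(\epsilon^2)$.

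Theorem 3(c) applies this idea to all $M$ models, using one common direction that distinguishes every pair. Part (b) saves one more output by leaving one model unshifted.

## 5 Conclusion

We have determined the trade-off between the regret of model combination and the number of possible outputs, in the ranges given by (1) and (2). For $n\ge M$ and $\delta\le1/M$, the quadratic codebook of two-stage GMA is necessary for optimal regret. The rate $1/n$ alone needs only linearly many outputs.

Our bounds do not match for $2M-1\le N<C_0M\ln^2M$. For larger $N$ they can differ by a factor of order $\ln M$ when the conditions of (1) and (2) both fail. Also, Algorithm 1 uses $\sigma$ and $\delta$, whereas GMA with a flat prior uses neither. Theorem 1 applies to such parameter free estimators too, but we do not know whether they can attain it throughout these ranges.

## A Proofs

We begin with one tool for the lower bounds and one for the upper bounds. Let $\Phi$ be the standard normal distribution function, and put $\tau=\sigma\Phi^{-1}(1-5\delta)$. Since $\delta\le1/20$,
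$$c\sigma^2\ln(1/\delta)\le\tau^2\le2\sigma^2\ln(1/\delta).$$
A vector $p$ is *$r$-good* for $g$ if $\|p-g\|^2\le\min_j\|f_j-g\|^2+r$. An estimator *fails* if its output is not $r$-good.

**Proposition 1** *Suppose that $\|g-g'\|\le2\tau$, and that no codebook vector is $r$-good for both $g$ and $g'$. Then the failure probabilities under $g$ and $g'$ have average at least $5\delta$.*

*Proof.* Consider the test that decides for $g$ when the output is $r$-good for $g$. Its error probabilities are at most the corresponding failure probabilities. By the Neyman–Pearson lemma, their average is at least $\Phi(-\|g-g'\|/(2\sigma))\ge5\delta$. ∎

For Algorithm 1, put $D_j=\|f_j-y\|^2-Q(\hat k)$. Then $D_j\ge\epsilon G_j\ge0$ and $D_{\hat k}=\epsilon G_{\hat k}$.

Call a pair $\{i,j\}$ *$\kappa$-separated* if $f_i=f_j$, or if some $v\in V_i\cap V_j$ satisfies $|v^\top(f_i-f_j)|\ge\kappa\|f_i-f_j\|$. By symmetry of the sets, $G_i+G_j\ge|v^\top(y-f_i)|+|v^\top(y-f_j)|$. Hence a $\kappa$-separated pair satisfies
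$$D_i+D_j\ge\epsilon\kappa\|f_i-f_j\|.\tag{3}$$

**Proposition 2** *Algorithm 1 satisfies*
$$nR(\hat f)\le2\xi^\top(f_{\hat k}-f_{k_*})-D_{\hat k}-D_{k_*}+2\epsilon\,\xi^\top\hat v+\epsilon^2.\tag{4}$$
*Moreover, let $0<\kappa\le1$, $z^2=2\ln\big((M+|\bigcup_jV_j|)/\delta\big)$ and $\epsilon=2\sigma z/\kappa$. If (3) holds for all pairs, then $nR(\hat f)\le8\sigma^2z^2/\kappa^2$ with probability at least $1-\delta$.*

*Proof.* Since $\epsilon\hat v^\top(y-f_{\hat k})=D_{\hat k}$, expanding the squares gives
$$\|\hat f-g\|^2\le\|f_{\hat k}-g\|^2-2D_{\hat k}+2\epsilon\,\xi^\top\hat v+\epsilon^2,$$
$$\|f_{\hat k}-g\|^2-\|f_{k_*}-g\|^2=D_{\hat k}-D_{k_*}+2\xi^\top(f_{\hat k}-f_{k_*}).$$
Together these yield (4).

By a union bound, with probability at least $1-\delta$ we have $\xi^\top(f_j-f_{k_*})\le\sigma z\|f_j-f_{k_*}\|$ for all $j$, and $\xi^\top v\le\sigma z$ for all $v\in\bigcup_jV_j$. On this event, (3) makes the sum of the first three terms in (4) nonpositive. The remaining terms are at most $2\epsilon\sigma z+\epsilon^2\le8\sigma^2z^2/\kappa^2$. ∎

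### A.1 Proof of Theorem 1

It suffices to prove separate lower bounds on $nR^*(N)$ of orders $\tau^2$, $\sigma^2\min\{\ln M,n\}$ and $\Gamma\tau^2$. In each case we bound the average failure probability over a set of means that does not depend on the codebook. The bounds therefore extend to random codebooks by conditioning. We may use fewer than $M$ models, since adding models can only increase the regret.

**The two standard terms.** Take two models at distance $2\tau$, and let $g$ be either one. No vector is $(\tau^2/2)$-good for both, so Proposition 1 gives the first bound.

Next let $d=\min\{\lfloor\ln M\rfloor,n\}$. We may assume $d\ge16$, since otherwise the first bound suffices. The Varshamov–Gilbert bound [15, Lemma 2.9] gives at least $2^{d/8}$ vectors in $\{0,\sigma/10\}^d$ with pairwise squared distances at least $\sigma^2d/800$. There are at most $2^d\le M$ of them, and we use them as both models and means.

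The pairwise Kullback–Leibler divergences are at most $d/200$. By Fano's inequality, any rule misidentifies the mean with average probability at least
$$1-\frac{d/200+\ln2}{(d/8)\ln2}>0.4.$$
A squared error below $\sigma^2d/3200$ identifies the mean, which gives the second bound.

**The models for the main term.** Let
$$s_0=9600,\qquad s=\lfloor c_0\Gamma\rfloor,\qquad M_1=\lceil320s_0ms\rceil,$$
where $c_0$ is a small absolute constant. If $s<s_0$, then $\Gamma$ is bounded and the first bound suffices. Assume $s\ge s_0$. By the definition of $\Gamma$, a small enough $c_0$ ensures that
$$M_1\le M,\qquad s\ln(eM_1/s)\le n.$$

There are unit vectors $u_1,\dots,u_{M_1}\in\mathbb R^n$ such that
$$\Big\|\sum_{j\in S}u_j\Big\|^2\le6|S|\quad\text{whenever }|S|\le s.\tag{5}$$
To see this, take independent coordinates $\pm1/\sqrt n$. For a fixed nonempty $S$, the ratio $\|\sum_{j\in S}u_j\|^2/|S|$ is an average of $n$ independent variables $W^2$, where $W$ is a normalized sum of signs. Since $\mathbb Ee^{W^2/4}\le\sqrt2$, the ratio exceeds $6$ with probability at most $2^{n/2}e^{-3n/2}<e^{-n}$. There are at most $(eM_1/s)^s\le e^n$ sets $S$, so (5) holds with positive probability.

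By (5) and the Cauchy–Schwarz inequality, for every $w\ne0$ and every integer $1\le\ell\le s$,
$$\text{fewer than $\ell$ indices $j$ satisfy }\ w^\top u_j>\|w\|\sqrt{6/\ell}.\tag{6}$$

Call a pair of distinct indices *admissible* if $u_i^\top u_j\ge-1/4$. The $M_1^2$ inner products are at most one and have a nonnegative sum. Hence at least a fifth of them are at least $-1/4$. The number of admissible unordered pairs is therefore at least $(M_1^2/5-M_1)/2\ge M_1^2/20$.

Set $a=s\tau/13$ and $r=a\tau/2=s\tau^2/26$, so that $\tau\le a/700$. The models are $au_1,\dots,au_{M_1}$. To an admissible pair we attach the two means
$$g_{ij}+\tau u_i\quad\text{and}\quad g_{ij}+\tau u_j,\qquad\text{where } g_{ij}=a(u_i+u_j).$$
Their distance is at most $2\tau$. Say that $p$ *serves* the pair if it is $r$-good for both means. Comparing $p$ with the model $au_l$ at the mean $g_{ij}+\tau u_l$, we then get
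$$\|p-g_{ij}\|^2-a^2+2\tau(a-p^\top u_l)\le a\tau/2\qquad(l=i,j).\tag{7}$$

**One vector serves at most $2s_0s$ pairs.** Suppose that $p$ serves $\{i,j\}$, labelled so that $p^\top u_i\ge p^\top u_j$. By (7),
$$\|p-g_{ij}\|^2\le a^2+2\tau\|p\|.$$
This forces $\|p\|<4a$. Otherwise, as $\|g_{ij}\|\le2a$, the left side would be at least $\|p\|^2/4\ge a\|p\|$, which exceeds the right side. Consequently $\|p-g_{ij}\|^2\le1.1a^2$.

Admissibility gives $\|g_{ij}\|^2\ge1.5a^2$, and so
$$4a\,p^\top u_i\ge2p^\top g_{ij}\ge\|g_{ij}\|^2-\|p-g_{ij}\|^2\ge0.4a^2 .$$
Thus $p^\top u_i\ge a/10>\|p\|/40$. By (6) with $\ell=s_0$, fewer than $s_0$ indices satisfy this inequality. In particular, $p$ serves at most $s_0^2$ pairs with $p^\top u_j\ge a/2$.

If instead $p^\top u_j<a/2$, then (7) with $l=j$ gives $\|p-g_{ij}\|^2\le a^2-a\tau/2$. Writing $w=p-au_i$, this becomes
$$2a\,w^\top u_j\ge\|w\|^2+a\tau/2\ge2\|w\|\sqrt{a\tau/2}.$$
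Hence $w\ne0$ and $w^\top u_j\ge\|w\|\sqrt{6.5/s}$. The vector $w$ depends only on $p$ and $i$, so (6) leaves fewer than $s$ choices of $j$ for each $i$. In total, $p$ serves at most $s_0^2+s_0s\le2s_0s$ pairs.

**Counting.** Take $\lfloor M/M_1\rfloor\ge M/(2M_1)$ translated copies of the models and means, with origins at least $8a$ apart. A vector that serves a pair lies at distance less than $4a$ from the origin of that copy. It can therefore serve pairs in only one copy.

By Markov's inequality, at least half of the copies are served by at most $4mM_1$ codebook vectors. In such a copy, the number of served pairs is at most
$$8s_0smM_1\le M_1^2/40,$$
which is at most half of the admissible pairs.

Now choose a copy, an admissible pair, and one of its two means uniformly at random. By Proposition 1, the average failure probability is at least $\frac14\cdot5\delta>\delta$. Hence $nR^*(N)\ge s\tau^2/26\ge c\Gamma\tau^2$. ∎

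### A.2 Proof of Theorem 2

Write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Proposition 3** *Let $K\ge1$ vectors lie in a Euclidean space of dimension $d$, and let $1\le\ell\le d$. Say that an $\ell$-dimensional subspace $H$ catches $x$ if $\|\Pi_Hx\|\ge\frac12\sqrt{\ell/d}\,\|x\|$. Then some such $H$ catches at least $3K/16$ of the vectors, and at most $1+5\ln K$ such subspaces suffice to catch them all.*

*Proof.* Let $H$ be uniformly random and let $Z=\|\Pi_Hx\|^2$. Then $Z$ is a sum of $\ell$ terms $(v^\top x)^2$, with each $v$ uniform on the sphere. Each term has mean $\|x\|^2/d$ and second moment at most $3\|x\|^4/d^2$. Hence $\mathbb EZ^2\le3(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives $P(Z\ge\mathbb EZ/4)\ge3/16$. Averaging proves the first claim. Repeating it on the vectors not yet caught proves the second. ∎

**Proposition 4** *Let $I$ be a set of $b\le M$ indices, let $s\ge1$ be an integer, and let $L=\lceil b/s\rceil$. There are symmetric sets $V_i$ of unit vectors, for $i\in I$, such that every pair in $I$ is $1/(8\sqrt s)$-separated and*
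$$\sum_{i\in I}|V_i|\le Cb\,(L+\sqrt L\ln M).$$

*Proof.* Partition $I$ into $L$ blocks of size at most $s$. For a nonempty $S\subset I$, let $H_S$ be the affine hull of its models and let $U_S$ be the parallel linear subspace. Let $h_S(i)$ be the distance from $f_i$ to $H_S$. We assign two kinds of directions.

*Normal directions.* Fix a block $B$. For $i\in I$, let $x_i$ be $f_i$ minus its projection onto $H_B$. Then $x_i\perp U_B$ and $\|x_i\|=h_B(i)$.

Take $s$ nonzero vectors $x_i$ that have not yet been caught, or all the remaining ones if there are fewer. Apply Proposition 3 with $\ell=1$ in their span, obtaining a unit vector $v\perp U_B$. Add $\pm v$ to $V_i$ for each index just caught, and to $V_j$ for every $j\in B$. Repeat until no nonzero $x_i$ remains. This takes at most $6L+1+5\ln M$ rounds.

Afterwards, whenever $j\in B$ and $h_B(i)>0$, some $v\in V_i\cap V_j$ satisfies
$$|v^\top(f_i-f_j)|=|v^\top x_i|\ge\frac{h_B(i)}{2\sqrt s}.\tag{8}$$
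The block $B$ adds at most $2b+2|B|(6L+1+5\ln M)$ vectors. Over all blocks, the total is $O(b(L+\ln M))$.

*Tangent directions.* Draw $t=\lceil\sqrt L\rceil$ blocks independently and uniformly, and call them *pivots*. Let $B(i)$ be a pivot minimizing $h_B(i)$. For an arbitrary block $B$, call $(i,B)$ *exceptional* if $h_B(i)<h_{B(i)}(i)$.

By exchangeability, a further uniform block is strictly closer to $f_i$ than all $t$ pivots with probability at most $1/(t+1)$. The expected number of exceptional pairs is therefore at most $bL/(t+1)\le b\sqrt L$. Fix pivots with at most this many exceptional pairs.

Let $S$ be a block or a union of two blocks, so that $\dim U_S\le2s$. Apply Proposition 3 with $\ell=1$ to the projections of all differences onto $U_S$. This gives a symmetric set $W(S)\subset U_S$ of $O(\ln M)$ unit vectors such that
$$\max_{v\in W(S)}v^\top(f_i-f_j)\ge\frac{\|\Pi_{U_S}(f_i-f_j)\|}{2\sqrt{2s}}\qquad(i,j\in I).\tag{9}$$
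If $U_S=\{0\}$, we take $W(S)$ empty and read the maximum as zero. Make the following additions:

- Add $W(B)$ to $V_i$ whenever $i\in B$ or $(i,B)$ is exceptional.
- Add $W(B(i)\cup B')$ to $V_i$ for every $i$ and every pivot $B'$.

These add $O((b+b\sqrt L+bt)\ln M)=O(b\sqrt L\ln M)$ vectors.

*Separation.* Let $i\in A$ and $j\in B$, where the blocks $A$ and $B$ may coincide, and let $\Delta=\|f_i-f_j\|>0$. If $h_B(i)\ge\Delta/4$ or $h_A(j)\ge\Delta/4$, then (8) gives the required separation.

Otherwise, choose $S=B$ if $(i,B)$ is exceptional. Failing that, choose $S=A$ if $(j,A)$ is exceptional. If neither is exceptional, choose $S=B(i)\cup B(j)$.

In every case $W(S)\subset V_i\cap V_j$, and both models lie within $\Delta/4$ of $H_S$. Thus $\|\Pi_{U_S}(f_i-f_j)\|\ge\Delta/2$. By (9), a shared direction has inner product at least $\Delta/(4\sqrt{2s})\ge\Delta/(8\sqrt s)$ with $f_i-f_j$. ∎

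Propositions 2 and 4 alone would multiply $\ln M$ by $M^2/N$. To avoid this, we separate pairs more strongly inside smaller groups and use a chaining argument.

**The codebook.** Let $T\ge0$ be the smallest integer with $2^T\ge C_1M/m$, where $C_1$ is chosen below. If $C_0$ is large enough in terms of $C_1$, then $2^T\le M$.

For $t=0,\dots,T$, group the indices $i$ by the value of $\lfloor4^t(i-1)/M\rfloor$. These partitions are nested. Level $t$ has at most $4^t$ groups, each of size at most $\lceil M/4^t\rceil$.

Apply Proposition 4 in every level $t$ group with $s=2^{T-t}$. Let $V_i$ consist of zero and all directions assigned to $i$ at any level. Two indices in the same level $t$ group are then $\kappa_t$-separated, where
$$\kappa_t=2^{-(T-t)/2}/8.$$
At level $t$ we have $L\le L_t:=1+M2^{-T-t}$. Since $T\le\log_2M$,
$$\sum_i|V_i|\le M+CM\sum_{t=0}^T\big(L_t+\sqrt{L_t}\ln M\big)\le C_2M\big(M2^{-T}+\ln^2M\big),$$
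where $C_2$ does not depend on $C_0$ or $C_1$. With $C_1=2C_2$ and $C_0\ge2C_2$, this total is at most $N$. It is also at most $2C_2M^2$.

**The noise event.** For $t\le T$, let $j_t(i)$ index a model closest to $g$ in the level $t$ group of $i$. Use one fixed choice for each group, with $j_0(i)=k_*$. Put $j_{T+1}(i)=i$. None of these indices depends on $\xi$.

The pair $(j_t(i),j_{t+1}(i))$ lies in one level $t$ group. As $i$ varies, it takes at most $4^{t+1}$ values if $t<T$, and at most $M$ values if $t=T$. Set
$$z_t^2=2\ln\frac{3\cdot8^{t+1}}\delta\ \ (t<T),\qquad z_T^2=2\ln\frac{3M}\delta,\qquad z_*^2=2\ln\frac{6C_2M^2}\delta.$$
By a union bound, with probability at least $1-\delta$,
$$\xi^\top\big(f_{j_{t+1}(i)}-f_{j_t(i)}\big)\le\sigma z_t\big\|f_{j_{t+1}(i)}-f_{j_t(i)}\big\|\quad\text{and}\quad\xi^\top v\le\sigma z_*$$
for all $i$, all $t\le T$ and all $v\in\bigcup_jV_j$. We work on this event, with step size
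$$\epsilon=8\sigma\sum_{t=0}^T\frac{z_t}{\kappa_t}\le C\sigma\left(\sqrt{2^T\ln(1/\delta)}+\sqrt{\ln(M/\delta)}\right).$$
This step size does not depend on $g$.

**The first bound.** Write $j_t=j_t(\hat k)$, and let
$$d_t=\|f_{j_{t+1}}-f_{j_t}\|,\qquad X=\sigma\sum_{t=0}^Tz_td_t.$$
Telescoping gives $\xi^\top(f_{\hat k}-f_{j_t})\le X$ for every $t\le T+1$. Since $f_{j_t}$ is at least as close to $g$ as $f_{\hat k}$,
$$D_{j_t}-D_{\hat k}=\|f_{j_t}-g\|^2-\|f_{\hat k}-g\|^2+2\xi^\top(f_{\hat k}-f_{j_t})\le2X.$$
By (3), it follows that $\epsilon\kappa_td_t\le2D_{\hat k}+4X$. Multiply by $\sigma z_t/(\epsilon\kappa_t)$ and sum over $t$ to get
$$X\le(2D_{\hat k}+4X)/8,\qquad\text{that is,}\qquad 2X\le D_{\hat k}.$$
The first term in (4) is at most $2X$. Therefore
$$nR(\hat f)\le2\epsilon\sigma z_*+\epsilon^2\le C\sigma^2\big[2^T\ln(1/\delta)+\ln(M/\delta)\big].$$
As $2^T\le1+2C_1M^2/N$, this is the first bound in the theorem.

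**The second bound.** This follows from the first if $m>M$ or $\Gamma=M^2/N$. Assume therefore that $m\le M$ and $\Gamma=n/\ln(em)$. Let $\ell=\min\{n,\lfloor(\ln m)/4\rfloor\}$, which is at least one for large $C_0$.

By Proposition 3, at most $1+10\ln M$ subspaces of dimension $\ell$ in $\mathbb R^n$ catch all differences $f_i-f_j$. The unit sphere of each subspace has a $1$-net of at most $3^\ell$ unit vectors. Every point of that sphere has inner product at least $1/2$ with a point of the net.

Let every $V_j$ be the union of these nets and their negatives. Since $\ln M\le\sqrt{m/C_0}$, for large $C_0$ we have
$$|V_j|\le2\cdot3^\ell(1+10\ln M)\le m.$$
All pairs are $\frac14\sqrt{\ell/n}$-separated. Proposition 2 gives $nR(\hat f)\le C\sigma^2(n/\ell)\ln(M/\delta)$, and $n/\ell\le C(1+\Gamma)$. Choosing the construction with the smaller bound proves the theorem. ∎

### A.3 Proof of Theorem 3

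**Part (a).** Put $h=a/(10\sqrt M)$ and $r=a\tau/(41M)$. The assumption on $a$ gives $\tau\le h/4$ and $r\le h^2/16$.

Suppose that a $(2M-2)$-valued estimator fails with probability at most $\delta$ whenever $\|g\|\le2a\sqrt M$. Then every such mean has an $r$-good output. By Proposition 1, any two such means within distance $2\tau$ have a common $r$-good output. All means used below satisfy the norm bound.

Taking $g=f_j$ shows that the closed ball of radius $h$ around $f_j$ contains an output. These $M$ balls are disjoint. Call $j$ *single* if its ball contains exactly one output, denoted by $p_j$. Call an output *remote* if it lies in none of the balls. If $q$ indices are single, the number of remote outputs is at most
$$2M-2-q-2(M-q)=q-2.$$
In particular, $q\ge2$.

We claim that every single index satisfies
$$\|p_j-f_j\|\le2r/h.\tag{10}$$
If $p_j\ne f_j$, take $g=f_j-(h/4)(p_j-f_j)/\|p_j-f_j\|$. An $r$-good output lies within $h/\sqrt8$ of $g$, hence within $h$ of $f_j$, so it equals $p_j$. Thus $(h/4+\|p_j-f_j\|)^2\le h^2/16+r$, which proves (10).

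Fix a single index $i$. The coordinate vectors of the other single indices span a space of dimension $q-1$. This space contains a nonzero vector $w$ orthogonal to all remote outputs. Rescale $w$, changing its sign if necessary, so that $w_j=\|w\|_\infty=a$ for some $j$. Consider the means
$$g^{(i)}=f_i+w+\tau e_i,\qquad g^{(j)}=f_i+w+\tau e_j.$$
They are within $2\tau$ of each other, and within $2a\sqrt M$ of every model. We show that no output $p$ is $r$-good for both.

If $p$ is remote, then $w^\top(p-f_i)=0$, and so
$$\|p-g^{(i)}\|^2-\|f_i-g^{(i)}\|^2\ge\|p-f_i\|^2-2\tau\|p-f_i\|\ge h^2/2>r.$$

Otherwise $p$ lies in the ball of some $f_l$. For either mean $g$,
$$\|p-g\|^2\ge\|f_l-g\|^2-4a\sqrt M\,\|p-f_l\|.\tag{11}$$
If $l$ is not single, then the $l$-th coordinate of $g^{(i)}$ is zero. The squared error of $f_l$ at this mean exceeds that of $f_i$ by at least $2a^2$. By (11), the excess of $p$ is at least $2a^2-4ah\sqrt M=1.6a^2>r$.

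If $l$ is single, choose $k\in\{i,j\}$ with $k\ne l$. At $g^{(k)}$, the squared error of $f_l$ exceeds that of $f_k$ by at least $2a\tau=82Mr$. By (10) and (11), the excess of $p$ is at least $82Mr-80Mr>r$.

This contradiction shows that $nR(\hat f)>a\tau/(41M)$ with probability greater than $\delta$ for some mean with $\|g\|\le2a\sqrt M$.

**Part (b).** We may discard repeated models and assume that at least two remain. For positive $\lambda_2,\dots,\lambda_M$ with sum at most one, define
$$x_0=f_1-\sum_{l\ge2}\lambda_l(f_l-f_1),$$
$$\rho_1=\|f_1-x_0\|^2+\sum_{l\ge2}\lambda_l\|f_l-f_1\|^2,\qquad\rho_j=\|f_j-x_0\|^2\quad(j\ge2).$$
For sufficiently small $\lambda$, we have $\rho_1<\rho_j$ for all $j\ge2$. The corresponding points $x_0$ cover an open subset of the affine hull of $\mathcal F$. We can therefore choose $x_0$ outside all bisecting hyperplanes, so that the $\rho_j$ are distinct.

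Let $\gamma=\min_{i\ne j}|\rho_i-\rho_j|$, let $\Delta$ be the diameter of $\mathcal F\cup\{x_0\}$, and put $\kappa=\gamma/(3\Delta^2)\le1$. The same $\lambda$ works, with the same $\kappa$, for all families with the same distance ratios.

Run Algorithm 1 with $V_1=\{0\}$ and $V_j=\{\pm(f_j-x_0)/\Delta\}$ for $j\ge2$. Take $z$ and $\epsilon$ as in Proposition 2. There are at most $2M-1$ outputs.

Let $Z=\|y-x_0\|^2-Q(\hat k)$. For $j\ge2$, we have $Z=D_j+\rho_j+2(y-f_j)^\top(f_j-x_0)$, so
$$|Z-\rho_j|\le(1+2\Delta/\epsilon)D_j.$$
Also, $2(y-f_1)^\top(f_l-f_1)=\|f_l-f_1\|^2+D_1-D_l$, which gives
$$Z=\rho_1+D_1+\sum_{l\ge2}\lambda_l(D_1-D_l)\le\rho_1+2D_1.$$

Suppose that $\Delta\ge\epsilon$. Since $\rho_1$ is the smallest of the $\rho_j$, the last two displays give $\gamma\le(3\Delta/\epsilon)(D_i+D_j)$ for all $i\ne j$. Thus (3) holds, and Proposition 2 applies.

If $\Delta<\epsilon$, then on the event in the proof of Proposition 2, inequality (4) directly gives $nR(\hat f)\le4\epsilon\sigma z+\epsilon^2$. In both cases, with probability at least $1-\delta$,
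$$nR(\hat f)\le12\sigma^2z^2/\kappa^2\le24\sigma^2\kappa^{-2}\ln(3M/\delta).$$

**Part (c).** We use the sign argument of Bang [4]. The claim is trivial if all models coincide. Otherwise, let $u_1,\dots,u_K$ be the normalized nonzero differences of the models, one for each unordered pair, so that $K\le M^2/2$.

Choose signs $\eta_l$ that maximize the norm of $S=\sum_l\eta_lu_l$. Changing one sign cannot increase this norm, so $\eta_lu_l^\top S\ge1$ for every $l$. Since $\|S\|\le K$, the choice $V_j=\{\pm S/\|S\|\}$ makes all pairs $(2/M^2)$-separated. There are at most $2M$ outputs, and Proposition 2 gives the stated bound. ∎

## References

[1] O. Aichholzer, R. Fabila-Monroy, T. Hackl, M. van Kreveld, A. Pilz, P. Ramos, and B. Vogtenhuber. Blocking Delaunay triangulations. *Computational Geometry*, 46, 2013. See also [6].

[2] B. Aronov, M. Dulieu, and F. Hurtado. Witness (Delaunay) graphs. arXiv:1008.1053, 2010.

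[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS'07*, 2008.

[4] T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

[5] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46:30–59, 2018.

[6] A. Biniaz. A short proof of the toughness of Delaunay triangulations. arXiv:1907.01617, 2019.

[7] D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. *The Annals of Statistics*, 40:1878–1905, 2012.

[8] D. Dai and T. Zhang. Greedy model averaging. In *NIPS'11*, 2011.

[9] A. Juditsky, P. Rigollet, and A. Tsybakov. Learning by mirror averaging. *The Annals of Statistics*, 36:2183–2206, 2008.

[10] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

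[11] W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44:1974–1980, 1998.

[12] S. Mendelson. An unrestricted learning procedure. *Journal of the ACM*, 66(6), 2019.

[13] P. Rigollet and A. Tsybakov. Sparse estimation by exponential weighting. *Statistical Science*, 27:558–575, 2012.

[14] A. Tsybakov. Optimal rates of aggregation. In *COLT'03*, 2003.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] Y. Zhu and J. Lafferty. Quantized estimation of Gaussian sequence models in Euclidean balls. In *NIPS'14*, 2014.
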